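# The Cost of Listing Securities on Demand in a Tractable Combinatorial Market

Claude

*Autonomous unpublished manuscript*

A combinatorial prediction market has too many securities to open at once, so the market maker of Dudík, Lahaie, and Pennock lists each one when a trader first asks for it. We show that a trader who knows nothing about the outcome can exploit this step. In their conjunction market, run with exact arithmetic, two listings allow an arbitrarily large riskless profit, and fixed capital suffices for a riskless profit exponential in the number $n$ of base events. We then consider all cost-based market makers that list conjunctions without a fee, respect the Fréchet bounds, and give each security depth $b$. Assuming local pseudorandom generators with polynomial stretch, any of them that runs in polynomial time and keeps $O(\log n)$ bits per past trade can be exploited: for every fixed integer $a\ge1$, a round trip with $O(n^a)$ listings earns $\Omega(bn^a)$, less the subsidy committed at opening. The restriction on memory is necessary. We construct a polynomial-time market maker in the same class that stores past quotes, admits no profitable round trip during its first $2^n$ requests, and loses at most $O(bn^2)$ plus $O(bk^2)$ for each listed conjunction of $k$ literals.

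Categories and Subject Descriptors: J.4 [**Social and Behavioral Sciences**]: Economics

General Terms: Algorithms, Economics, Theory

Additional Key Words and Phrases: Prediction market, combinatorial security, arbitrage, liquidity, lower bound

## 1. INTRODUCTION

Picture an election market that opens with one pair of securities for each of the fifty U.S. states and the District of Columbia. A trader bids "Democrats win Ohio" up to near certainty and asks for a quote on "Democrats win Ohio and Florida". The market creates that security, with fresh liquidity, at a price consistent with the current ones. She then drives Ohio down to nearly zero, asks for a quote on "Democrats win Ohio and Texas", and returns Ohio to even odds. She has contributed no information. Yet the market has placed liquidity behind two contradictory forecasts, and she profits whoever wins.

Listing on demand is essential to the market maker of Dudík et al. [2012]. Hanson's [2003] logarithmic market scoring rule (LMSR) is #P-hard to price for conjunctions [Chen et al. 2008], so they run a small LMSR for each group of securities and connect the groups by linear constraints. There are exponentially many groups, and each is created only when requested. This keeps the computation small, and it means that subsidy is committed only to securities that somebody wants. Their loss bound is stated in terms of the groups' opening prices, and it is correct. However, their implementation derives opening prices from current prices, which traders control.

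Our first result measures the consequence. The loss of their conjunction market is unbounded for every choice of liquidity parameters, valid constraints, and arbitrage-removal algorithm. Requiring traders to cover their positions still leaves exponential growth. In the election market with even opening odds and liquidity parameter $B$, a trader with capital $4B$ can use 98 listings to secure more than $4\cdot10^8B$ in every outcome.

This attack uses extreme prices, and keeping opening prices away from zero restores a bound on the loss. One would like more, namely that listing never lets a trader undo all of her trades at a profit. The absence of such *round trips* is a basic requirement on a price mechanism [Huberman and Stanzl 2004], and every market with a fixed cost function meets it. We show that no rule for computing opening prices from the current state achieves this.

Our main lower bound goes beyond their architecture. It allows an arbitrary convex cost function to be chosen at each listing, provided that listing is free, every security is liquid, and the price of each conjunction obeys the elementary bounds implied by its literals. Under a standard cryptographic assumption, a polynomial-time market maker with limited memory must either commit a superpolynomial subsidy at the outset or allow profitable round trips. These round trips start from realizable prices and trade only base securities.

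Finally, we show that memory removes the obstacle. A market maker that stores its past quotes can add subsidy one listing at a time, in polynomial time and without fees, and exclude every profitable round trip. It enforces only the elementary bounds just mentioned, and not the clique and spanning-tree constraints of Dudík et al.

The closest earlier work concerns adaptive liquidity for a fixed set of securities [Othman et al. 2013; Li and Vaughan 2013; Abernethy et al. 2014; Nueve et al. 2026]. It recognizes that deepening a market can create arbitrage, and prevents this with spreads or fees. Our attacks also resemble the sandwich attacks of decentralized exchanges [Zhou et al. 2021], where moving a price around somebody else's deposit is a known hazard. The obstruction we find differs in being computational, since the full LMSR has no such weakness. Among combinatorial markets, Kroer et al. [2016] remove arbitrage by integer programming, and Dudík et al. [2021] evaluate a fixed cost function lazily for interval securities. Rana et al. [2026] and Moshrefi et al. [2026] analyze the loss of conjunction markets under models of the order flow. We are not aware of earlier lower bounds for on-demand listing, or of a separation between market makers with and without memory.

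The lower bound draws on the connection between market making and online learning [Chen and Vaughan 2010] and on the use of local generators to prove hardness of learning [Daniely and Vardi 2021]. The construction stores tangent planes, as cutting-plane methods do [Kelley 1960], and combines them by the sparse soft maximum derived from Tsallis entropy [Peters et al. 2019]. Mixtures of cost functions also appear in Nueve et al. [2026].

## 2. PRELIMINARIES

### 2.1. The conjunction market

Outcomes are $\omega\in\{0,1\}^n$. The base events are $A_j=\{\omega:\omega_j=1\}$, and a *literal* is a base event or its complement. A security $i$ is an event, and pays $\phi_i(\omega)=\mathbf 1[\omega\in i]$. A price vector is *realizable* if it is the expectation of $\boldsymbol\phi$ under some distribution. We write $\mathbf u$ for the prices given by the uniform distribution.

We recall the market of Dudík et al. [2012, Secs. 3 and 4]. Its securities form groups, each of which partitions the outcome space. A base group is $\{A_j,A_j^c\}$. A pair group contains the four conjunctions over two base events. A longer conjunction is grouped with its complement. Group $g$ has liquidity $B_g>0$, positive opening prices $\mathbf q_g$, and cost function

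$$C_g(\mathbf z_g)=B_g\ln\sum_{i\in g}q_ie^{z_i/B_g}.$$

Initially only base groups are listed. A pair group opens at the products of the current base prices. A longer conjunction is listed after all of its pairs, and opens at the smallest current price among its literals and pairs.

Traders hold a position $\boldsymbol\theta$. The market maker has constraints $\mathbf a_h\cdot\boldsymbol\mu\ge d_h$, valid for all realizable $\boldsymbol\mu$, and holds $\eta_h\ge0$ units of the bundle $\mathbf a_h$. All coordinates of $\boldsymbol\theta$ and $\boldsymbol\eta$ start at zero. With $\mathbf z=\boldsymbol\theta+\sum_h\eta_h\mathbf a_h$, the extended cost is

$$\tilde C(\boldsymbol\theta,\boldsymbol\eta)=\sum_gC_g(\mathbf z_g)-\sum_h\eta_hd_h .$$

A trader may buy any bundle, and pays the change in $\tilde C$. Between trades, the market maker may add constraints and change $\boldsymbol\eta$ in any way that does not increase $\tilde C$.

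Let $\mu_g(\omega)$ and $q_g(\omega)$ be the current and opening prices of the security in $g$ that pays at $\omega$. Let $S(\omega)=\sum_h\eta_h(\mathbf a_h\cdot\boldsymbol\phi(\omega)-d_h)\ge0$. Since $\mu_i=q_i\exp\{(z_i-C_g(\mathbf z_g))/B_g\}$ for $i\in g$, we have

$$\boldsymbol\theta\cdot\boldsymbol\phi(\omega)-\tilde C(\boldsymbol\theta,\boldsymbol\eta)=\sum_gB_g\ln\frac{\mu_g(\omega)}{q_g(\omega)}-S(\omega).\tag{1}$$

The traders' profit at $\omega$ is this quantity minus the total decrease in $\tilde C$ caused by updates of $\boldsymbol\eta$. A *riskless profit* is one obtained in every outcome. Traders *have capital* $W$ if their total profit is at least $-W$ in every outcome at all times.

### 2.2. On-demand market making

We next extend cost-based market making [Abernethy et al. 2011] to a growing set of securities. An *on-demand market maker* maintains a set $\mathcal I$ of listed conjunctions, a position $\boldsymbol\theta\in\mathbb R^{\mathcal I}$, and a convex differentiable cost function $C$. Complements are traded by short selling. It opens with $\mathcal I=\{A_1,\dots,A_n\}$, position $\mathbf 0$, and a fixed cost function $C^0$ with $C^0(\mathbf 0)=0$. It serves two kinds of request:

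— A *trade* $\boldsymbol\delta$ costs $C(\boldsymbol\theta+\boldsymbol\delta)-C(\boldsymbol\theta)$ and leaves the function $C$ unchanged.

— A *listing* is free. It adds a requested conjunction of at least two literals on distinct base events, and possibly others. The market maker chooses a new cost function with the same value at the current position.

Positions are padded with zeros as $\mathcal I$ grows. A superscript $t$ denotes the state after $t$ requests, so the cash collected by then is $C^t(\boldsymbol\theta^t)$. A *round trip* is a pair of times $s<t$ with $\boldsymbol\theta^s=\boldsymbol\theta^t$. Its profit is $C^s(\boldsymbol\theta^s)-C^t(\boldsymbol\theta^t)$. The *opening subsidy* is the worst-case loss if nothing is ever listed:

$$L_0=\sup_{\boldsymbol\theta,\omega}\,[\boldsymbol\theta\cdot\boldsymbol\phi(\omega)-C^0(\boldsymbol\theta)].$$

Write $\mu[A_j^c]=1-\mu[A_j]$. We call a price vector *coherent* if its base prices lie in $[0,1]$ and every listed conjunction $i=L_1\cap\dots\cap L_k$ satisfies the Fréchet bounds

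$$\max\Big\{0,\;1-\sum_{j=1}^k\mu[L_j^c]\Big\}\le\mu_i\le1-\max_{j\le k}\mu[L_j^c].\tag{2}$$

This is much weaker than realizability, and it follows from the local and spanning-tree constraints of Dudík et al. A market maker is coherent if all gradients of its cost functions are.

It has *depth* $b$ if buying $x$ shares of any listed security, from any position, moves that security's price by at most $|x|/b$. In that case

$$C(\boldsymbol\theta+\mathbf v)\le C(\boldsymbol\theta)+\nabla C(\boldsymbol\theta)\cdot\mathbf v+\|\mathbf v\|_1^2/(2b).\tag{3}$$

For $\mathbf v$ along one coordinate this follows by integration. The general case follows by convexity, because $\mathbf v$ is a convex combination of the vectors $\pm\|\mathbf v\|_1\mathbf e_i$.

A market maker runs in *polynomial time* if it can serve a request, and evaluate its current cost function at a given rational point to $p$ bits, in time polynomial in $n$, $p$, and the length of its input so far. The full LMSR with liquidity $b/4$ is coherent, has depth $b$ and loss $O(bn)$, needs no record of past trades, and admits no profitable round trip. A general lower bound must therefore rest on a computational assumption.

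## 3. RISKLESS PROFIT IN THE CONJUNCTION MARKET

We first show that a trader who keeps prices realizable is unaffected by arbitrage removal.

LEMMA 3.1. *Suppose that prices are realizable whenever the market maker begins an update of $\boldsymbol\eta$. Then the updates do not change prices, and the traders' profit at $\omega$ is always $\sum_gB_g\ln(\mu_g(\omega)/q_g(\omega))$.*

PROOF. Assume inductively that $S\equiv0$. Consider an update that changes $\boldsymbol\mu,S$ to $\boldsymbol\mu',S'$. Average Eq. (1), before and after the update, over a distribution realizing $\boldsymbol\mu$. The change in $\tilde C$ is

$$\sum_gB_g\,\mathrm{KL}(\boldsymbol\mu_g\|\boldsymbol\mu'_g)+\mathbb E\,S'(\omega).$$

Both terms are non-negative, and the change cannot be positive. Hence $\boldsymbol\mu'=\boldsymbol\mu$ and $\tilde C$ is unchanged. Eq. (1) now gives $S'\equiv0$. □

One trade can move all listed prices to those of any distribution with full support. Our attacks use only product distributions.

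THEOREM 3.2. *The following hold in the market of Sec. 2.1, for any valid constraints and any permitted updates of $\boldsymbol\eta$.*

(*1*) *If $n\ge3$, three trades and two listings yield an arbitrarily large riskless profit. This holds for all liquidity parameters, and for every rule that opens a pair group at positive prices whose marginals are the current base prices.*

*Suppose further that every $B_g=B$, base events open at $1/2$, and the opening rules of Sec. 2.1 are used.*

(*2*) *For every $r\le n-2$, a trader with capital $4B$ can obtain a riskless profit of at least $((3/2)^r-1)B$ with $3r$ trades and $2r$ listings.*

(*3*) *If the traders have capital $W$ and $m$ groups are added, the loss is at most $2^m(W+nB\ln2)$.*

PROOF. A *round* on $A_j$ with two partner events proceeds as follows. Move to the product distribution in which $A_j$ has probability $1-\varepsilon$ and all other base events have probability $1/2$. List the pair group of $A_j$ and its first partner. Move to the corresponding distribution with probability $\varepsilon$, and list the pair group with the second partner. Finally, move to the uniform distribution.

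(1) Play one round on $A_1$ with partners $A_2,A_3$. Prices stay realizable, because two pair distributions that agree on their one shared variable have a common extension. At the end every $\mu_g(\omega)\ge1/4$. In each outcome, one of the two new groups has $q_g(\omega)\le\varepsilon$. By Lemma 3.1, the profit is at least

$$(\min_gB_g)\ln(1/\varepsilon)-\sum_gB_g\ln4,$$

which tends to infinity as $\varepsilon\to0$.

(2) Play rounds on $A_1,\dots,A_r$, always with partners $A_{n-1},A_n$. All prices come from product distributions, so Lemma 3.1 applies. Suppose that, at the start of a round, capital plus profit equals $V\ge4B$ in every outcome. Choose $\varepsilon=e^{-V/(2B)}$.

The first two trades change at most two terms of the profit, and each of these is at least $B\ln\varepsilon=-V/2$. The trader therefore remains solvent. After the third trade, the base group contributes zero. In every outcome, the two new groups contribute

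$$B\ln\frac1{4\varepsilon(1-\varepsilon)}\ge\frac V2-B\ln4\ge\frac{V-3B}2 .$$

Thus $V-3B$ starts at $B$ and grows by a factor of at least $3/2$ per round.

(3) Fix $\omega$ and let $\Lambda=W+B\sum_g\ln(1/q_g(\omega))$, initially $W+nB\ln2$. By Eq. (1), the loss is at most $\Lambda$, and solvency implies

$$B\sum_g\ln(1/\mu_g(\omega))\le\Lambda.\tag{4}$$

For a new pair group, $q_g(\omega)$ is the product of two prices appearing in Eq. (4). For a longer conjunction that is true at $\omega$, it equals one such price. For one that is false at $\omega$, it is at least $\mu[L^c]$ for a false literal $L$, which is again such a price. Each listing therefore at most doubles $\Lambda$. □

Restricting the range of prices stops the compounding, but a round still earns $B\ln(1/(4\varepsilon(1-\varepsilon)))>0$ for every $\varepsilon<1/2$.

## 4. MARKET MAKING WITH LIMITED MEMORY

The lower bound has two steps. First, a round trip can collect any subsidy that listings add at a previously visited outcome. Second, a tractable market maker must add a large subsidy at almost every outcome about which it has little information.

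### 4.1. From added subsidy to round trips

For $K>0$, let $\boldsymbol\theta^\omega$ be the position with $K(2\omega_j-1)$ shares of each $A_j$ and no other holdings. A trader who believes in $\omega$ might take this position.

LEMMA 4.1. *Suppose that a coherent market maker visits $\boldsymbol\theta^\omega$ before any listing and returns there when its cost function is $C$. For every bundle $\boldsymbol\delta$ with $\|\boldsymbol\delta\|_1\le K$, this round trip earns at least*

$$\boldsymbol\delta\cdot\boldsymbol\phi(\omega)-C(\boldsymbol\delta)-L_0 .$$

PROOF. Let $\boldsymbol\mu=\nabla C(\boldsymbol\theta^\omega)$ and $d=\sum_j|\omega_j-\mu[A_j]|$. Then $\boldsymbol\theta^\omega\cdot(\boldsymbol\phi(\omega)-\boldsymbol\mu)=Kd$. By Eq. (2), every listed security satisfies $|\phi_i(\omega)-\mu_i|\le d$. Hence $(\boldsymbol\theta^\omega-\boldsymbol\delta)\cdot(\boldsymbol\phi(\omega)-\boldsymbol\mu)\ge0$, and convexity gives

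$$C(\boldsymbol\theta^\omega)-C(\boldsymbol\delta)\le(\boldsymbol\theta^\omega-\boldsymbol\delta)\cdot\boldsymbol\mu\le(\boldsymbol\theta^\omega-\boldsymbol\delta)\cdot\boldsymbol\phi(\omega).$$

The profit is $C^0(\boldsymbol\theta^\omega)-C(\boldsymbol\theta^\omega)$, and $C^0(\boldsymbol\theta^\omega)\ge\boldsymbol\theta^\omega\cdot\boldsymbol\phi(\omega)-L_0$. □

The bundle $\boldsymbol\delta$ appears only in the analysis. The trader simply sells $\boldsymbol\theta^\omega$, requests listings, and buys $\boldsymbol\theta^\omega$ back.

The lemma already rules out a repair by better opening prices. When arbitrage is removed completely as part of pricing, the market of Sec. 2.1 with liquidity $B$ has cost function

$$C(\boldsymbol\theta)=c+\max_{\boldsymbol\mu\in\tilde{\mathcal M}}\Big[\boldsymbol\theta\cdot\boldsymbol\mu-B\sum_g\mathrm{KL}(\boldsymbol\mu_g\|\mathbf q_g)\Big].\tag{5}$$

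Here $\tilde{\mathcal M}$ is the constraint polytope, which contains all realizable prices. The constant $c$ is adjusted at each listing to preserve the current value.

COROLLARY 4.2. *Consider a coherent market maker of the form (5) whose base events open at $1/2$ and whose listing rule depends only on the current cost function and position. For every $\varepsilon>0$ and $m\le\binom n2$, some round trip that lists $m$ pair groups earns at least $mB\ln4-\varepsilon$.*

PROOF. List the groups at position $\mathbf 0$. The resulting $C$ does not depend on earlier trades. Since $C(\mathbf 0)=0$ and $\mathbf u\in\tilde{\mathcal M}$, we have $c\le B\sum_g\mathrm{KL}(\mathbf u_g\|\mathbf q_g)$. By convex conjugacy,

$$\sup_{\boldsymbol\delta}\,[\boldsymbol\delta\cdot\boldsymbol\phi(\omega)-C(\boldsymbol\delta)]=B\sum_g\ln(1/q_g(\omega))-c .$$

The average over uniform $\omega$ is at least $B$ times the sum of the entropies of the $\mathbf u_g$, which is $nB\ln2+mB\ln4$. Choose an outcome attaining at least this value. Apply Lemma 4.1 with $L_0=nB\ln2$ and $K$ sufficiently large. □

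### 4.2. A lower bound for all cost functions

We use the following assumption. Candidate generators go back to Goldreich [2000], and an assumption of this form is used by Jain et al. [2021].

ASSUMPTION 4.3. *For some $\tau>0$, there are functions $G_n:\{0,1\}^n\to\{0,1\}^{\lceil n^{1+\tau}\rceil}$ such that each output bit depends on a constant number of input bits, and polynomial-size circuits distinguish the output on a uniform input from a uniform string only with negligible advantage.*

Here *negligible* means eventually smaller than every inverse polynomial. Composing such generators a constant number of times gives any polynomial output length. Locality remains constant, and pseudorandomness follows by a hybrid argument.

We allow the market maker to be randomized. It has *limited memory* if, for some polynomially bounded $r=r(n)\ge1$, it retains only $O(r\log n)$ bits after any $2r$ initial trades of polynomial bit length that end at position $\mathbf 0$. This includes market makers that keep $O(\log n)$ bits per trade. It also includes those whose storage at position $\mathbf 0$ is any fixed polynomial in $n$ and $|\mathcal I|$.

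THEOREM 4.4. *Under Assumption 4.3, for every integer $a\ge1$ there is a constant $k$ with the following property. Let a coherent polynomial-time market maker with limited memory have depth $b$ and list conjunctions of $k$ literals on demand. Then there is a random sequence of polynomially many base-security trades and at most $2^kn^a$ listings that, with probability $1-o(1)$, contains a round trip earning at least*

$$\frac{b\,n^a}{4^{k+2}}-L_0 .$$

PROOF. Let $N=n^a$, and take a generator $G:\{0,1\}^n\to\{0,1\}^N$ in which each output reads $k\ge2$ distinct inputs. Output $h$ is the indicator of a union of at most $2^k$ disjoint conjunctions of $k$ literals. Let $\boldsymbol\psi_h$ contain one share of each, so that $\boldsymbol\psi_h\cdot\boldsymbol\phi(\omega)=G(\omega)_h$. Set $K=bN$ and $\alpha=b/4^{k+1}$.

*The requests.* Draw independent uniform outcomes $\omega^1,\dots,\omega^r$. For each one, move to $\boldsymbol\theta^{\omega^j}$ and back to $\mathbf 0$. Then list all conjunctions appearing in the bundles $\boldsymbol\psi_h$. Let $Z$ be the market maker's state at this point and $C$ its cost function, so $C(\mathbf 0)=0$. Finally, draw $J$ uniformly from $\{1,\dots,r\}$ and move to $\boldsymbol\theta^{\omega^J}$. This closes a round trip.

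For $y\in\{0,1\}^N$, define

$$\boldsymbol\delta(y)=\alpha\sum_h(2y_h-1)\boldsymbol\psi_h,\qquad\Psi_Z(y)=\alpha\sum_hy_h-C(\boldsymbol\delta(y)).$$

We have $\|\boldsymbol\delta(y)\|_1\le\alpha2^kN\le K$. If $y=G(\omega)$, then $\boldsymbol\delta(y)\cdot\boldsymbol\phi(\omega)=\alpha\sum_hy_h$. By Lemma 4.1, the round trip earns at least $\Psi_Z(G(\omega^J))-L_0$. It remains to show that $\Psi_Z(G(\omega^J))\ge\alpha N/4$ with probability $1-o(1)$.

*A uniform string.* Fix $Z$ and let $y$ be uniform. Build $\boldsymbol\delta(y)$ one term at a time, and let $p_h\in[0,2^k]$ be the price of $\boldsymbol\psi_h$ just before term $h$ is added. Since $(\alpha2^k)^2/(2b)=\alpha/8$, Eq. (3) gives

$$C(\boldsymbol\delta(y))\le\alpha\sum_h(2y_h-1)p_h+\alpha N/8 .$$

Each $p_h$ is determined by $y_1,\dots,y_{h-1}$. By the Azuma–Hoeffding inequality, except with probability $e^{-\Omega(N/4^k)}$, we have both $\sum_h(2y_h-1)p_h\le N/32$ and $\sum_hy_h\ge15N/32$. In that case $\Psi_Z(y)\ge10\alpha N/32$.

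*An independent outcome.* Consider the following test on an input $y$. Simulate the requests to sample $Z$, compute $\Psi_Z(y)$ within $\alpha N/32$, and accept if the result is at least $9\alpha N/32$. The test has polynomial size and rejects a uniform string with negligible probability. It therefore rejects $G(\omega)$ with negligible probability when $\omega$ is uniform and independent of $Z$. Thus the event

$$\mathcal B=\{(\omega,Z):\Psi_Z(G(\omega))<\alpha N/4\}$$

has probability at most some negligible $\epsilon>0$ under the product of the two marginal distributions.

*A visited outcome.* The state $Z$ depends on $\omega^1,\dots,\omega^r$ only through the $O(r\log n)$ bits retained after the first $2r$ trades. These outcomes are independent, so their mutual informations with $Z$ sum to $O(r\log n)$. Since $\omega^J$ is uniform and independent of $J$,

$$I(\omega^J;Z)\le\frac1r\sum_jI(\omega^j;Z)=O(\log n).$$

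Mutual information is the KL divergence between the joint distribution and the product of its marginals. Applying data processing to the indicator of $\mathcal B$, with information measured in bits, gives

$$\Pr[(\omega^J,Z)\in\mathcal B]\le\frac{I(\omega^J;Z)+1}{\log_2(1/\epsilon)}=o(1).\qquad\square$$

In particular, if such a market maker lists all conjunctions and admits no profitable round trip, then $L_0/b$ exceeds every polynomial in $n$. This subsidy is at risk even if nobody ever requests a conjunction.

## 5. MARKET MAKING WITH STORED QUOTES

A round trip must return to a position that was actually visited. A market maker with memory therefore needs to protect its cost function only at those positions. We run an inner market that gains liquidity at each listing, and store its tangent plane after every request.

The difficulty lies in combining these planes with the inner cost. Their maximum has kinks, which destroy depth. A smoothed maximum can rise at the current position when a plane is added, which would amount to a fee. We resolve this by treating two kinds of plane differently. A plane far below the current cost can enter a sparse soft maximum without changing its current value. The remaining planes have slopes close to the current inner prices, and we add the new liquidity so that the inner cost stays above all of them.

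Fix an integer $\kappa\ge2$. The market will serve up to $2^\kappa$ requests, for conjunctions of up to $\kappa$ literals. Set

$$\beta=12\kappa b,\qquad B_0=5000\beta .$$

We use a standard fact. If a continuous function on a compact convex set is $\sigma$-strongly convex in some norm, then its conjugate is differentiable. The gradient of the conjugate is the unique maximizer in its definition, and is $(1/\sigma)$-Lipschitz from the dual norm to that norm.

### 5.1. A sparse soft maximum

For a vector $\mathbf v$ with at most $3^\kappa$ entries, let

$$\Phi(\mathbf v)=\max_{\boldsymbol\lambda}\Big[\boldsymbol\lambda\cdot\mathbf v+\frac\beta2\Big(1-\sum_j\lambda_j^{1+1/\kappa}\Big)\Big],$$

where $\boldsymbol\lambda$ ranges over probability vectors. The function $\Phi$ is convex, symmetric, non-decreasing in each entry, and at least $\max_jv_j$. It is the identity on a single entry, and appending entries never decreases it.

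LEMMA 5.1. *The function $\Phi$ is differentiable, its gradient is a probability vector, and*

$$\|\nabla\Phi(\mathbf v)-\nabla\Phi(\mathbf v')\|_1\le\|\mathbf v-\mathbf v'\|_\infty/(2b).$$

*Appending entries that are at most $\max_jv_j-\beta$ leaves the value unchanged and pads the gradient with zeros.*

PROOF. In the interior of the simplex, the second derivative of $\frac\beta2\sum_j\lambda_j^{1+1/\kappa}$ in direction $\mathbf w$ is at least

$$6b\sum_jw_j^2\lambda_j^{1/\kappa-1}\ge\frac{6b\,\|\mathbf w\|_1^2}{\sum_j\lambda_j^{1-1/\kappa}}\ge2b\,\|\mathbf w\|_1^2 .$$

The first inequality is Cauchy–Schwarz, and the second uses the bound on the number of entries. Strong convexity gives the first claim.

For the second, the optimality conditions say that there is a number $\zeta$ such that $v_j-\frac\beta2(1+1/\kappa)\lambda_j^{1/\kappa}\le\zeta$ for all $j$, with equality when $\lambda_j>0$. Hence $\zeta\ge\max_jv_j-\beta$. The appended entries satisfy these conditions with weight zero. □

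### 5.2. Opening prices

No affine function of the base prices satisfies Eq. (2) everywhere. The next lemma finds one on any Hellinger neighborhood of a fixed small radius, whatever the length of the conjunction. In it, $y_j$ stands for $\mu[L_j^c]$, and square roots are taken entry-wise.

LEMMA 5.2. *For every $\tilde{\mathbf y}\in[0,1]^k$, one can choose $\ell(\mathbf y)$ among the functions $0$, $\;1/4$, $\;1-\sum_jy_j$, and $1-y_j$ for $j\le k$, so that*

$$\max\Big\{0,1-\sum_jy_j\Big\}\le\ell(\mathbf y)\le1-\max_jy_j$$

*for all $\mathbf y\in[0,1]^k$ with $\|\sqrt{\mathbf y}-\sqrt{\tilde{\mathbf y}}\|_2\le1/25$.*

PROOF. Let $Y=\sum_jy_j$ and $\tilde Y=\sum_j\tilde y_j$. The hypothesis gives $|\sqrt Y-\sqrt{\tilde Y}|\le0.04$ and $|y_j-\tilde y_j|\le0.08$.

If $\tilde Y\ge1.1$, then $Y\ge1$ and we take $\ell=0$. If $\tilde Y\le0.9$, then $Y\le1$ and we take $\ell=1-Y$.

Now suppose $0.9<\tilde Y<1.1$. If some $\tilde y_j\ge2/3$, then $y_j>0.58$ while every other entry is below $0.52$, and we take $\ell=1-y_j$. Otherwise $\max_jy_j<3/4<Y$, and we take $\ell=1/4$. □

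### 5.3. The market maker

Each listed conjunction $i$ receives an affine function $\ell_i$ of the base prices, chosen by Lemma 5.2. On the polytope $\mathcal F$ of coherent price vectors, define

$$R(\boldsymbol\mu)=\beta+B_0\sum_{j=1}^n\mathrm{KL}\big(\mu[A_j]\,\|\,\tfrac12\big)+2b\sum_i\big(\mu_i-\ell_i(\boldsymbol\mu)\big)^2 .$$

The divergences are between Bernoulli distributions, and the last sum excludes the base securities. The *inner cost* is

$$\hat C(\boldsymbol\theta)=\max_{\boldsymbol\mu\in\mathcal F}\,[\boldsymbol\theta\cdot\boldsymbol\mu-R(\boldsymbol\mu)].$$

A *record* is an affine function $P(\boldsymbol\theta)=\boldsymbol\nu\cdot\boldsymbol\theta-c$ with coherent slope $\boldsymbol\nu$. Each record is either *active* or *dormant*. Traders face the cost function

$$C(\boldsymbol\theta)=\Phi\big(\hat C(\boldsymbol\theta),\,(P(\boldsymbol\theta))_{P\text{ active}}\big).\tag{6}$$

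There are at most $2^\kappa+2\le3^\kappa$ entries.

**ALGORITHM 1:** On-Demand Market Making with Stored Quotes

Start with the single active record $P^0(\boldsymbol\theta)=\mathbf u\cdot\boldsymbol\theta$. For each request $t=1,2,\dots$:

1. If the request is a trade, charge for it by Eq. (6) and update $\boldsymbol\theta$.
2. If the request is to list $i=L_1\cap\dots\cap L_k$, let $\boldsymbol\mu^\circ=\nabla\hat C(\boldsymbol\theta)$ and $y^\circ_j=\mu^\circ[L_j^c]$, and do the following.
   - (a) Estimate the gap $\hat C(\boldsymbol\theta)-P(\boldsymbol\theta)$ of each dormant record within $\beta/2$. Activate the record if the estimate is at least $3\beta/2$.
   - (b) Find a rational $\tilde{\mathbf y}\in[0,1]^k$ with $\|\sqrt{\tilde{\mathbf y}}-\sqrt{\mathbf y^\circ}\|_2\le1/50$. Choose $\ell_i$ by Lemma 5.2, and add $i$ to $\mathcal I$.
   - (c) Extend the slope of each dormant record by $\nu_i=\ell_i(\boldsymbol\nu)$, and that of each active record by $\nu_i=\prod_j\nu[L_j]$.
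3. Store a dormant record $P^t$ with $\boldsymbol\nu=\nabla\hat C(\boldsymbol\theta)$ and $c=R(\boldsymbol\nu)$.

Dormant records do not appear in Eq. (6), so the cost function changes only at listings.

LEMMA 5.3. *Throughout the protocol, all records have coherent slopes, and each dormant record satisfies $c=R(\boldsymbol\nu)$ and hence $P\le\hat C$ everywhere. A listing changes neither the current value of $C$ nor the price of any previously listed security.*

PROOF. The claims about records hold when the records are created. Assume that they hold before a listing.

The base prices of $\boldsymbol\mu^\circ$ lie in $(0,1)$, since otherwise $R$ would have directional derivative $-\infty$ toward $\mathbf u$. Thus $R$ is differentiable at $\boldsymbol\mu^\circ$. Optimality gives $(\boldsymbol\theta-\nabla R(\boldsymbol\mu^\circ))\cdot(\boldsymbol\nu-\boldsymbol\mu^\circ)\le0$ for all $\boldsymbol\nu\in\mathcal F$. The gap of a dormant record therefore satisfies

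$$\begin{aligned}
\hat C(\boldsymbol\theta)-P(\boldsymbol\theta)&=R(\boldsymbol\nu)-R(\boldsymbol\mu^\circ)-\boldsymbol\theta\cdot(\boldsymbol\nu-\boldsymbol\mu^\circ)\\
&\ge R(\boldsymbol\nu)-R(\boldsymbol\mu^\circ)-\nabla R(\boldsymbol\mu^\circ)\cdot(\boldsymbol\nu-\boldsymbol\mu^\circ)\\
&\ge B_0\sum_j\mathrm{KL}\big(\nu[A_j]\,\|\,\mu^\circ[A_j]\big)\;\ge\;B_0\|\sqrt{\mathbf y}-\sqrt{\mathbf y^\circ}\|_2^2,
\end{aligned}$$

where $y_j=\nu[L_j^c]$. The last step is the usual bound of squared Hellinger distance by KL divergence.

A record that stays dormant has gap at most $2\beta$, so $\|\sqrt{\mathbf y}-\sqrt{\mathbf y^\circ}\|_2\le1/50$. By the triangle inequality and Lemma 5.2, its extension is coherent. The new term of $R$ vanishes at this extension, so $c=R(\boldsymbol\nu)$ still holds. Active records remain coherent because the product formula satisfies Eq. (2).

The maximizer $\boldsymbol\mu^\circ$ likewise has a coherent extension at which the new term vanishes. That term is non-negative and $\theta_i=0$, so this extension is the new maximizer. The value and the old partial derivatives of $\hat C$ at $\boldsymbol\theta$ are thus unchanged. Finally, every newly activated record has gap at least $\beta$. By Lemma 5.1, these records affect neither the value nor the gradient of Eq. (6) at $\boldsymbol\theta$. □

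THEOREM 5.4. *For up to $2^\kappa$ requests and conjunctions of up to $\kappa$ literals, Algorithm 1 is a coherent on-demand market maker with depth $b$. It runs in polynomial time when $\kappa$ is polynomial in $n$, and has the following properties.*

(*1*) *For all $s\le t$, there is a coherent extension $\boldsymbol\nu$ of the prices at time $s$ such that*

$$C^t(\boldsymbol\theta^t)-C^s(\boldsymbol\theta^s)\ge\boldsymbol\nu\cdot(\boldsymbol\theta^t-\boldsymbol\theta^s).$$

*In particular, no round trip is profitable.*

(*2*) *For $s=0$ one may take $\boldsymbol\nu=\mathbf u$. In particular, no sequence of requests from the opening state yields a positive riskless profit.*

(*3*) *After conjunctions of $k_1,\dots,k_m$ literals have been listed, the loss is at most*

$$\beta+nB_0\ln2+2b\sum_{i=1}^mk_i^2=O\Big(b\kappa n+b\sum_{i=1}^mk_i^2\Big).$$

PROOF. At the opening, $\hat C(\mathbf 0)=-\beta$ and $P^0(\mathbf 0)=0$. By Lemma 5.1, $C^0(\mathbf 0)=0$ and the opening prices are $\mathbf u$. Together with Lemma 5.3, this shows that the protocol fits the model of Sec. 2.2. Every gradient of Eq. (6) is a convex combination of coherent vectors, and so is coherent.

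*Depth.* Let $\mathbf w$ be a direction with base part $\mathbf w_0$, and let $\mathbf a_i$ be the linear part of $\ell_i$, so $\|\mathbf a_i\|_2^2\le\kappa$. For each listed conjunction $i$, the second derivative of $R$ in direction $\mathbf w$ is at least

$$4B_0\|\mathbf w_0\|_2^2+4b(w_i-\mathbf a_i\cdot\mathbf w_0)^2\ge4b(\mathbf a_i\cdot\mathbf w_0)^2+4b(w_i-\mathbf a_i\cdot\mathbf w_0)^2\ge2bw_i^2 .$$

For a base security, the first term alone gives the same bound. Thus $R$ is $2b$-strongly convex in $\ell_\infty$.

Buying $x$ shares of one security therefore changes its inner price by at most $|x|/(2b)$. It changes each entry in Eq. (6) by at most $|x|$, so it changes the weights $\nabla\Phi$ by at most $|x|/(2b)$ in $\ell_1$. All the prices being averaged lie in $[0,1]$. The quoted price hence moves by at most $|x|/b$.

*Properties (1) and (2).* The record $P^0$ is always active and its slope is always $\mathbf u$. So $C^t(\boldsymbol\theta^t)\ge\mathbf u\cdot\boldsymbol\theta^t$, and the traders' profit, averaged over all outcomes, is non-positive. This proves (2).

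For $s\ge1$, use the records as extended at time $t$ to define

$$\Gamma(\boldsymbol\theta)=\Phi\big(P^s(\boldsymbol\theta),\,(P(\boldsymbol\theta))_{P\text{ active at time }s}\big).$$

We claim that $C^t\ge\Gamma$. Active records remain active, and $P^s$ was not active at time $s$. If $P^s$ is active at time $t$, the entries of $\Gamma$ are a subset of those of $C^t$. If it is dormant, the same is true after replacing $P^s$ by $\hat C^t\ge P^s$. In both cases the claim follows from the properties of $\Phi$.

The record $P^s$ was tangent to $\hat C^s$ at $\boldsymbol\theta^s$, and extension changes none of its earlier coefficients. Hence $\Gamma(\boldsymbol\theta^s)=C^s(\boldsymbol\theta^s)$, and $\boldsymbol\nu=\nabla\Gamma(\boldsymbol\theta^s)$ is a coherent extension of the prices at time $s$. By convexity,

$$C^t(\boldsymbol\theta^t)\ge\Gamma(\boldsymbol\theta^t)\ge C^s(\boldsymbol\theta^s)+\boldsymbol\nu\cdot(\boldsymbol\theta^t-\boldsymbol\theta^s).$$

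*Property (3).* We have $C(\boldsymbol\theta)\ge\hat C(\boldsymbol\theta)\ge\boldsymbol\theta\cdot\boldsymbol\phi(\omega)-R(\boldsymbol\phi(\omega))$. Each choice in Lemma 5.2 satisfies $|\phi_i(\omega)-\ell_i(\boldsymbol\phi(\omega))|\le k_i$, which gives the bound.

*Running time.* The market is specified exactly by its requests, its choices of $\ell_i$, and its activation times. Each evaluation of $\hat C$ or $\Phi$ is a strongly concave maximization over an explicit polytope of polynomial size. The ellipsoid method finds its value and maximizer to $p$ bits in polynomial time [Grötschel et al. 1988]. The coefficients of a record are sums and products of such quantities and the input, so they can be recomputed to any precision. The decisions in steps 2(a) and 2(b) require only the stated approximations. □

Taking $\kappa=n$ covers all conjunctions with opening subsidy $O(bn^2)$. Under Assumption 4.3, the corresponding subsidy with limited memory is superpolynomial.

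The separation persists for conjunctions of bounded length. Fix $a$, take $k$ from Thm. 4.4, and consider runs as long as the one in that theorem. Limited memory requires an opening subsidy of $\Omega(bn^a)$ to exclude profitable round trips. Algorithm 1, with $\kappa=O(\log n)$, needs only $O(bn\log n)$ and adds $O(b)$ for each listing that actually occurs.

## 6. CONCLUSIONS

Listing on demand changes the guarantees of a combinatorial market. In the conjunction market of Dudík et al., it permits unbounded riskless profit. Under a cryptographic assumption, no coherent polynomial-time cost-based market maker with limited memory and polynomial opening subsidy can list liquid conjunctions for free and exclude profitable round trips. Storing past quotes makes all of these requirements compatible, apart from the limit on memory.

Our construction is an existence result. Its constants are large, its opening prices are crude, and its work per request grows with the history. It also leaves arbitrage that rests on logical relations beyond the Fréchet bounds, although Thm. 5.4(2) ensures that such arbitrage never leaves the market maker with a loss in every outcome.

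The main open question is how to combine stored quotes with constraint generation. A new constraint can exclude a stored price vector, and the protection argument then fails. It would also be useful to know the exact memory requirement. Thm. 4.4 excludes $O(\log n)$ bits per trade, while on the trades used in its proof, $O(n)$ bits per trade suffice.
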